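\documentclass[10pt,journal,twocolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Coordination in Security Games on Tree-Like Networks: a Domination Principle Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When one agent of a network improves her security, her neighbors relax, and this may leave other agents less secure than before. Such reactions can produce several equilibria and can make a subsidy backfire. We study them in a game where agents know the network, attacks and transmissions are independent, and investment buys a probability of complete immunity.

We prove that on a forest, if breach probabilities are log-convex in the investment, the equilibrium is unique however strong the interactions are. A subsidy to one agent then raises nobody's risk, and every agent is at least as safe at a social optimum as in equilibrium. For a common smooth, strictly convex technology and a graph with at least one edge, this last property holds for all parameter values if and only if the graph is a forest and the technology is log-convex.

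For log-convex technologies and attack probabilities bounded away from zero, an agent's equilibrium vulnerability in any network is determined by any cycle-free ball around her, up to an error exponentially small in its radius. All equilibria on large locally tree-like random graphs therefore agree asymptotically. In contrast, every non-constant log-convex technology has several equilibria on some network with cycles. Our main tool is a domination principle for percolation on trees.
\end{abstract}

\section{Introduction}

A computer that has been compromised is a threat to the computers it communicates with. Its owner weighs the price of protection against her own loss only, and her decision changes the incentives of everyone around her. A regulator of such a network needs to know whether the agents can get stuck in one of several equilibria, and whether pushing some of them to invest will make the others safer.

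Lelarge \cite{lel} studied incentives in this setting with the tools of monotone comparative statics. For a single agent in the model of Gordon and Loeb \cite{gl}, he showed that a log-convex breach probability caps the investment at a fraction $1/e$ of the expected loss (see also \cite{bar}). For a large population subject to epidemic risks, he showed that a coordination problem can arise when investment by others raises the incentive to invest. He left open the search for conditions that prevent this alignment of incentives, and hence the coordination problem.

The agents of \cite{lel} all react to one public statistic, so that decreasing incentives leave room for only one equilibrium. Related uniqueness results hold when agents also know their degree \cite{lm,la}. In this paper each agent reacts to her true exposure in a given network. We consider protection that is complete when it works, as in the strong protection case of \cite{lel}. Incentives are then never aligned, but this no longer excludes a coordination problem. Investments are strategic substitutes, so the theory of supermodular games \cite{top} does not apply. The general uniqueness criteria for network games \cite{bkd,po} bound the strength of the interactions through an eigenvalue or a norm of the network.

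We show that on tree-like networks the hypothesis of the $1/e$ rule replaces all such bounds. Our first result (Theorem \ref{th:dom}) is about contagion alone. Change the protection levels on a forest in such a way that every agent who becomes less protected is nevertheless no more likely to be breached. Then nobody is more likely to be breached. We call this a domination principle, after the analogous property in potential theory \cite{dms}.

It follows (Theorem \ref{th:forest}) that on a forest with log-convex technologies the equilibrium is unique, and that it is the riskiest, agent by agent, of all profiles in which everyone invests at least her best response. Technologies, losses, attack probabilities and contagion probabilities may all be heterogeneous. The theorem also covers the binary choice with private losses of \cite{lel}, under strong protection, when the distribution of losses has $F(\ell)/\ell$ non-increasing.

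Our main characterization (Theorem \ref{th:iff}) shows that neither hypothesis can be weakened. Fix a graph with at least one edge and a common smooth, strictly convex technology. Equilibrium risks are monotone in losses and attack probabilities for all parameter values exactly when the graph is a forest and the technology is log-convex. This is also exactly when every agent is always at least as safe at a social optimum as in equilibrium.

We then allow cycles. For log-convex technologies and attack probabilities bounded below, an agent's equilibrium vulnerability is determined by a cycle-free ball around her, up to an exponentially small error that does not depend on degrees, losses or technologies (Theorem \ref{th:local}). On sparse Erd\H{o}s--R\'enyi graphs and other locally tree-like graphs, the choice of equilibrium therefore matters to a vanishing fraction of the agents. Without a restriction on cycles, no non-constant log-convex technology guarantees uniqueness (Theorem \ref{th:multi}).

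The closest earlier work is that of Acemoglu, Malekian and Ozdaglar \cite{amo}, who study this kind of protection against a single attack. In the working paper version they show that equilibrium can have fewer expected infections than the social optimum. They exclude this for networks that are symmetric or locally tree-like when costs are ``sufficiently convex'', a condition that amounts to strict log-convexity. The idea of combining this curvature condition with tree-likeness is thus theirs, and the case distinction (\ref{eq:alt}) below is in the spirit of their analysis. Their comparison concerns the expected total number of infections. To our knowledge, the domination principle, the uniqueness and comparative statics it yields, the exact converse and the locality of all equilibria are new. Local limits of equilibria for other classes of network games are studied in \cite{nt,aw}.

Section \ref{sec:single} treats a single agent. Section \ref{sec:net} introduces the epidemic risks and proves the domination principle. Section \ref{sec:game} contains the game-theoretic results.

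\section{Security investment of a single agent}\label{sec:single}

\subsection{Technologies and optimal investment}

A risk-neutral agent has a loss $\ell\geq0$ and a \emph{vulnerability} $v\in(0,1]$, which is her probability of being breached if she does not invest. An investment $x\geq0$ lowers this probability to $vf(x)$. We call $f$ a \emph{technology}, and we always assume that $f:\mathbb{R}_+\to(0,1]$ is continuous and non-increasing with $f(0)=1$. It is \emph{smooth} if it is $C^2$ with $f'<0<f''$ on $\mathbb{R}_+$. The technologies $e^{-ax}$ and $(1+ax)^{-b}$, with $a,b>0$, are smooth and log-convex.

The agent minimizes $zf(x)+x$, where $z=\ell v$. When the minimizer is unique we denote it by $\varphi(z)$, and we set $\kappa(z)=f(\varphi(z))$. Comparison with $x=0$ gives $\varphi(z)\leq z$.

\begin{proposition}\label{prop:single}
If $f$ is log-convex, the minimizer is unique, $\varphi$ is non-decreasing, $\kappa$ is non-increasing, and $z\kappa(z)$ is non-decreasing.
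\end{proposition}

\begin{proof}
The objective is convex and tends to infinity. Between two minimizers $f$ would be affine and non-constant, so $\log f$ would be strictly concave there. This proves uniqueness.

Let $z_1<z_2$ and $x_k=\varphi(z_k)$. Adding the two optimality inequalities gives $f(x_2)\leq f(x_1)$, and the optimality of $x_1$ then gives $x_1\leq x_2$. The last claim is clear if $x_1=x_2$ or $z_1=0$. Otherwise, with $g=-\log f$, the one-sided first-order conditions read
\[
z_1f(x_1)\,g'_+(x_1)\leq 1\leq z_2f(x_2)\,g'_-(x_2).
\]
Since $g$ is concave, $g'_+(x_1)\geq g'_-(x_2)>0$, and the claim follows.
\end{proof}

\subsection{Regular responses}

An agent affects the network only through her \emph{response} $\rho(v)=\kappa(\ell v)$, the probability that her protection fails when she has invested optimally. We say that $\rho:(0,1]\to(0,1]$ is \emph{regular} if $\rho(v)$ is non-increasing and $v\rho(v)$ is non-decreasing. In words, the agent reacts to a greater threat, but not so much that she ends up safer than before. A regular response is continuous, since $v/v'\leq\rho(v')/\rho(v)\leq1$ for $v\leq v'$. By Proposition \ref{prop:single}, log-convex technologies give regular responses.

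\begin{remark}\label{rem:private}
Suppose instead, as in \cite{lel}, that the agent can buy perfect protection at a price $c>0$, and that her loss is private information with a continuous distribution function $F$. She stays unprotected with probability $\rho(v)=F(c/v)$. This response is regular if $F(\ell)/\ell$ is non-increasing on $(0,\infty)$, for instance if the loss is uniform on $[0,1]$ or exponential.
\end{remark}

\section{Epidemic risks for interconnected agents}\label{sec:net}

\subsection{The contagion model}

The agents are the vertices of a finite simple graph $G$. Agent $i$ is \emph{attacked} with probability $s_i\in(0,1)$ and is \emph{susceptible} with probability $p_i\in(0,1]$. For each ordered pair of neighbors, the link $i\to j$ is \emph{open} with probability $q_{ij}\in[0,1]$, and $q_{ij}$ may differ from $q_{ji}$. All these events are independent.

Agent $i$ is \emph{exposed} if there is a path of open links through distinct agents $i_0,\dots,i_k=i$, with $k\geq0$, such that $i_0$ is attacked and $i_0,\dots,i_{k-1}$ are susceptible. She is \emph{breached} if she is exposed and susceptible. Her vulnerability $v_i\geq s_i$ is the probability that she is exposed, and it does not depend on $p_i$. Her \emph{risk} is the probability $\pi_i=p_iv_i$ that she is breached. Each $\pi_i$ is affine and non-decreasing in each $p_j$.

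On a forest these quantities obey a standard recursion (see \cite{lb}). Write $\alpha\oplus\beta=1-(1-\alpha)(1-\beta)$, with the convention that products are computed before $\oplus$. Let $v_{i\setminus j}$ be the vulnerability of $i$ when the edge $\{i,j\}$ is deleted, and let $m_{ij}=q_{ij}p_iv_{i\setminus j}$. Since different branches at $i$ are independent,
\begin{equation}\label{eq:rec}
v_i=s_i\oplus\bigoplus_{k\sim i}m_{ki},\quad
v_{i\setminus j}=s_i\oplus\bigoplus_{k\sim i,\,k\neq j}m_{ki}.
\end{equation}

\subsection{A domination principle}

We compare two systems $(p,s)$ and $(p',s')$ with the same graph and the same $q$. In the rest of this section a prime marks the value of a quantity in the second system, where we also allow $s'_i=1$.

\begin{theorem}\label{th:dom}
Let $G$ be a forest and let $s_i\leq s_i'$ for all $i$. Assume that every agent $i$ satisfies
\begin{equation}\label{eq:hyp}
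p_i\leq p'_i\quad\mbox{or}\quad\pi_i\leq\pi'_i.
\end{equation}
Then $\pi_i\leq\pi'_i$ and $\pi_iv_i\leq\pi'_iv'_i$ for every agent $i$.
\end{theorem}

\begin{remark}
The hypotheses do not imply $v_i\leq v'_i$ or $m_{ij}\leq m'_{ij}$. If $j$ improves her protection and her neighbor $i$ relaxes so as to keep the same risk, then $i$ can send more infection to $j$ than before. A direct induction on (\ref{eq:rec}) therefore fails. We control the two directions of each edge together.
\end{remark}

Let $\alpha$ and $\beta$ be quantities with values in $[0,1]$ in both systems. We say that the ordered pair $(\alpha,\beta)$ is \emph{controlled} if either $\alpha\leq\alpha'$, or
\begin{equation}\label{eq:ctrl}
\alpha\beta\leq\alpha'\beta'\quad\mbox{and}\quad
\alpha\oplus\beta\leq\alpha'\oplus\beta'.
\end{equation}
For two independent coins, (\ref{eq:ctrl}) says that the number of heads is stochastically smaller in the first system. We call its two parts the \emph{product inequality} and the \emph{union inequality}. The first lemma says that one of them always implies the other. The next two carry control across an edge and across a vertex.

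\begin{lemma}\label{lem:coin}
Let $\alpha'<\alpha<1$. If $\alpha\leq\beta'$, the product inequality implies the union inequality. If $\alpha\geq\beta'$, the union inequality implies the product inequality.
\end{lemma}

\begin{proof}
Write $\Delta X=X-X'$. Both claims follow from the identity
\[
\alpha\,\Delta(\alpha\oplus\beta)-(1-\alpha)\,\Delta(\alpha\beta)
=(\alpha-\alpha')(\alpha-\beta').\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:edge}
Let $q,\tilde q\in[0,1]$ be the same in both systems. If $(\alpha,\tilde q\beta)$ is controlled, so is $(q\alpha,\beta)$.
\end{lemma}

\begin{proof}
We may assume $\Delta\alpha>0$. The union inequality for $(\alpha,\tilde q\beta)$ reads
\[
\Delta\alpha+\tilde q\,\Delta\big((1-\alpha)\beta\big)\leq0.
\]
It forces $\tilde q>0$ and $\Delta((1-\alpha)\beta)\leq-\Delta\alpha$, so that $\Delta(\alpha\oplus\beta)\leq0$. The product inequality gives $\Delta(\alpha\beta)\leq0$, and hence $\Delta(q\alpha\beta)\leq0$. Finally $\Delta\beta=\Delta((1-\alpha)\beta)+\Delta(\alpha\beta)\leq0$, and we conclude with $q\alpha\oplus\beta=q(\alpha\oplus\beta)+(1-q)\beta$.
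\end{proof}

\begin{lemma}\label{lem:vertex}
Let $a,b_0,\dots,b_d$ lie in $[0,1)$ in the first system and in $[0,1]$ in the second, with $b_0,b_0'>0$. Set
\[
Y=\bigoplus_k b_k,\quad v=a\oplus Y,\quad h_k=a\oplus\bigoplus_{l\neq k}b_l.
\]
Let $p,p'>0$ with $\max(p,p')=1$. Assume that every pair $(b_k,ph_k)$ is controlled, and that $p\leq p'$ or $pv\leq p'v'$. Then $(pY,a)$ is controlled. If moreover $a=a'=0$, then $pv\leq p'v'$ and $pv^2\leq p'(v')^2$.
\end{lemma}

\begin{proof}
We use repeatedly that, for $t\in[0,1]$,
\begin{equation}\label{eq:conc}
t(\alpha\oplus\beta)\leq t\alpha\oplus t\beta\leq\alpha\oplus t\beta.
\end{equation}

\emph{Step 0: choice of an input when $Y>Y'$.} Put $t=Y'/Y<1$. There is an index $k$ with $b_k>0$ and $b'_k\leq tb_k$, since otherwise $Y'>\bigoplus_k tb_k\geq tY$ by (\ref{eq:conc}). Whenever $Y>Y'$ we fix such a $k$ and write $b=b_k$, $h=h_k$ and $r=\bigoplus_{l\neq k}b_l$. In both systems,
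\[
Y=b\oplus r,\qquad h=a\oplus r,\qquad v=b\oplus h.
\]
Since $b>b'$ and $(b,ph)$ is controlled,
\begin{equation}\label{eq:star}
pbh\leq p'b'h',\qquad b\oplus ph\leq b'\oplus p'h'.
\end{equation}
In Steps 1 and 2 we assume $pY>p'Y'$ and prove (\ref{eq:ctrl}) for the pair $(pY,a)$.

\emph{Step 1: the union inequality.} If $p>p'$, then $p=1$, and the hypothesis and (\ref{eq:conc}) give
\[
a\oplus pY=v\leq p'v'\leq a'\oplus p'Y'.
\]
Suppose now that $p\leq p'=1$. Then $Y>Y'$ and $p>t$, so $pb>b'$. By (\ref{eq:conc}) we have $a\oplus pY\leq pb\oplus h$, while $a'\oplus Y'=b'\oplus h'$. It is thus enough to show that $pb\oplus h\leq b'\oplus h'$. If $h\leq b$, then $pb\oplus h\leq b\oplus ph$ and (\ref{eq:star}) applies. If $h>b$, then $pbh\leq b'h'$ and $pb>b'$ give $h\leq h'$. Hence $pb\leq h'$, and Lemma \ref{lem:coin} applies to $(pb,h)$.

\emph{Step 2: the product inequality.} Step 1 and $p'Y'<pY<1$ imply $a\leq a'$. If $a=0$ there is nothing to prove. If $pY\geq a'$ we conclude by Step 1 and Lemma \ref{lem:coin}. So assume that $a>0$ and $pY<a'$.

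Suppose first that $Y\leq Y'$. Then $p=1>p'$, so $v\leq p'v'$, that is,
\begin{align*}
Y+a(1-Y)&\leq p'Y'+p'a'(1-Y')\\
&\leq Y+p'a'(1-Y).
\end{align*}
Thus $a\leq p'a'$, and $paY\leq p'a'Y'$ as required.

Suppose now that $Y>Y'$. Since one of $p,p'$ equals $1$, we have $Y'<pY$, and so $b'\leq Y'<a'$. We claim that
\begin{equation}\label{eq:ratio}
\frac{bh}{aY}\geq\frac{b'h'}{a'Y'}.
\end{equation}
If $r\geq r'$, then $h/a=1+r(1/a-1)\geq h'/a'$, and $b/Y\geq b'/Y'$ by the choice of $k$. This gives (\ref{eq:ratio}). If $r<r'$, we use the identity $aY-bh=r(a-b)$. Since $r/Y\leq r'/Y'$ and $b'/a'\leq\min(1,b/a)$,
\begin{align*}
1-\frac{bh}{aY}&=\frac rY\Big(1-\frac ba\Big)\\
&\leq\frac{r'}{Y'}\Big(1-\frac{b'}{a'}\Big)=1-\frac{b'h'}{a'Y'},
\end{align*}
which is again (\ref{eq:ratio}). By (\ref{eq:star}) we have $0<pbh\leq p'b'h'$. Dividing this by (\ref{eq:ratio}) yields $paY\leq p'a'Y'$. Hence $(pY,a)$ is controlled.

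\emph{Step 3: the case $a=a'=0$.} Here $v=Y$, and control of $(pv,0)$ means $pv\leq p'v'$. If $v\leq v'$, the second claim follows. Otherwise $p<p'=1$. Put $u=\sqrt p$ and suppose, for a contradiction, that $uv>v'$. Then $u>t$, so $ub>b'$. If $h\leq b$, then $b\geq v/2$, and (\ref{eq:star}) gives
\[
v'\geq b\oplus ph=pv+(1-p)b\geq\frac{1+p}2\,v\geq uv.
\]
If $h>b$, then $(ub)(uh)\leq b'h'$ gives $uh\leq h'$, so $ub\leq h'$. By (\ref{eq:conc}) and Lemma \ref{lem:coin}, $uv\leq ub\oplus uh\leq b'\oplus h'=v'$. Both cases are contradictory.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dom}]
Let $c_i=\max(p_i,p'_i)$. Divide $p_i$ and $p'_i$ by $c_i$, and multiply each $q_{ij}$ by $c_i$. By (\ref{eq:rec}) this changes no vulnerability, and it divides both $\pi_i$ and $\pi'_i$ by $c_i$. So we may assume that $\max(p_i,p'_i)=1$ for all $i$. In the first system all vulnerabilities are smaller than $1$, since with positive probability nobody is attacked.

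We show that $(p_iv_{i\setminus j},m_{ji})$ is controlled for every ordered pair of neighbors. The induction is on the size of the component of $i$ after deletion of $\{i,j\}$. For every neighbor $k\neq j$ of $i$, the pair $(p_kv_{k\setminus i},\,q_{ik}p_iv_{i\setminus k})$ is controlled by induction. By Lemma \ref{lem:edge}, so is $(m_{ki},p_iv_{i\setminus k})$. Apply Lemma \ref{lem:vertex} with $p=p_i$, $a=m_{ji}$, $b_0=s_i$, and the $m_{ki}$ with $k\neq j$ as the other inputs. The pair involving $b_0$ is controlled because $s_i\leq s'_i$. Since $Y=v_{i\setminus j}$, this completes the induction, including the base case where $i$ is a leaf.

Finally, fix $i$ and apply Lemma \ref{lem:vertex} with $a=a'=0$ and with $s_i$ and all the $m_{ki}$ as inputs. Its last assertion is the theorem.
\end{proof}

\section{Equilibria of the security game}\label{sec:game}

Agent $i$ now has a technology $f_i$ and a loss $\ell_i\geq0$. She chooses $x_i$, which sets $p_i=f_i(x_i)$, in order to minimize her cost $\ell_i\pi_i+x_i$. Since $v_i$ does not depend on $x_i$, this is the problem of Section \ref{sec:single}. For log-convex or smooth technologies her best response is unique, even against mixed strategies. The Nash equilibria are then the solutions of
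\begin{equation}\label{eq:eq}
p_i=\rho_i(v_i)\quad\mbox{for all }i.
\end{equation}
We take (\ref{eq:eq}) as the definition of an equilibrium for arbitrary responses. With independent private losses as in Remark \ref{rem:private}, it describes the Bayesian equilibria. An equilibrium exists for continuous non-increasing responses, by Brouwer's theorem on $\prod_i[\rho_i(1),1]$.

\subsection{Uniqueness and monotone comparative statics}

A profile $p$ is \emph{cautious} if $p_i\leq\rho_i(v_i)$ for all $i$, that is, if everyone protects herself at least as much as she would like to.

\begin{theorem}\label{th:forest}
If $G$ is a forest and all responses are regular, the equilibrium is unique. Let $p^*$ be the equilibrium for attack probabilities $s^*$, and let $p$ be cautious for attack probabilities $s\leq s^*$. Then $\pi_i\leq\pi_i^*$ for every agent, and $v_i\leq v_i^*$ for every agent with $p_i=\rho_i(v_i)$.
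\end{theorem}

\begin{proof}
Let $p^*$ be any equilibrium for $s^*$. By regularity,
\begin{equation}\label{eq:alt}
\begin{aligned}
v_i\geq v_i^*&\ \Rightarrow\ p_i\leq\rho_i(v_i)\leq p_i^*,\\
v_i\leq v_i^*&\ \Rightarrow\ \pi_i\leq v_i\rho_i(v_i)\leq\pi_i^*.
\end{aligned}
\end{equation}
So Theorem \ref{th:dom} applies and gives $\pi_i\leq\pi_i^*$. If $p_i=\rho_i(v_i)$, it also gives $v_i^2\rho_i(v_i)\leq(v_i^*)^2\rho_i(v_i^*)$. Since $v^2\rho_i(v)$ is strictly increasing, $v_i\leq v_i^*$. Applying this in both directions to two equilibria shows that they have the same vulnerabilities, so they are equal.
\end{proof}

\begin{corollary}\label{cor:mcs}
Let $G$ be a forest and let all technologies be log-convex. Lower some attack probabilities, raise some losses, and impose minimum investments on some agents. In the new equilibrium no agent has a higher risk. An agent whose loss is unchanged and who is not constrained invests no more and has no higher cost than before.
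\end{corollary}

\begin{remark}
Refunding a fraction $\theta<1$ of an agent's investment has the same effect on her behavior as dividing her loss by $1-\theta$. So a subsidy targeted at any set of agents raises nobody's risk, once everyone has adjusted.
\end{remark}

\begin{proof}
By Proposition \ref{prop:single} and convexity, each new response is regular and lies below the old one. The new equilibrium is thus cautious for the old responses, and Theorem \ref{th:forest} applies. For the last claim, both $\varphi(z)$ and $\min_x\{zf(x)+x\}$ are non-decreasing in $z$.
\end{proof}

\subsection{Social welfare: an exact characterization}

A \emph{social optimum} minimizes $\sum_i(\ell_i\pi_i+x_i)$. One exists, and its investments are at most $\sum_i\ell_i$. Since risks are affine in $p_i$, the investment $x_i$ at an optimum minimizes $Z_if_i(x)+x$, where
\begin{equation}\label{eq:Z}
Z_i=\ell_iv_i+\sum_{j\neq i}\ell_j\frac{\partial\pi_j}{\partial p_i}\geq\ell_iv_i.
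\end{equation}
So an optimum is an equilibrium for the larger losses $Z_i/v_i$. This is the usual internalization of externalities (see \cite{la}). With log-convex technologies an optimum is therefore cautious. On a forest it makes every agent at least as safe as the equilibrium does, even if the technologies differ. We now show that both hypotheses are needed.

\begin{theorem}\label{th:iff}
Let $G$ have at least one edge, and let all agents use the same smooth technology $f$. The following are equivalent.
\begin{itemize}
\item[(i)] $G$ is a forest and $f$ is log-convex.
\item[(ii)] For all $q$, $s$ and $\ell$ the equilibrium is unique, and each equilibrium risk is non-decreasing in every $s_j$ and non-increasing in every $\ell_j$.
\item[(iii)] For all $q$, $s$ and $\ell$, no agent has a higher risk at a social optimum than at an equilibrium.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{th:forest} and Corollary \ref{cor:mcs} show that (i) implies (ii). Since an optimum is an equilibrium for larger losses, (ii) implies (iii). It remains to contradict (iii) when (i) fails.

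Let $z_0=1/|f'(0)|$. Then $\kappa=1$ on $[0,z_0]$. For $z>z_0$ we have $z|f'(\varphi(z))|=1$, so $\varphi$ is a $C^1$ bijection from $(z_0,\infty)$ to $(0,\infty)$ with $\varphi'>0$. On this range $\kappa<1$, $\kappa'<0$ and $z\kappa(z)=1/g'(\varphi(z))$, where $g=-\log f$. In the two constructions below, unspecified losses and contagion probabilities are $0$ and unspecified attack probabilities are $1/2$.

\emph{Case 1: $f$ is not log-convex.} Then $g''>0$ on some interval, so $z\kappa(z)$ is strictly decreasing on some $[z_1,z_2]$ with $z_0<z_1<z_2$. Take an edge $\{1,2\}$ and set $\ell_1=2z_0$, $\ell_2=2z_1$ and $q_{12}=q$. Then $v_1=1/2$ and $v_2=1/2+qp_1/4$. Choose $q>0$ so small that $\ell_2v_2\in[z_1,z_2]$ for every $p_1$.

In equilibrium $p_1=1$. At an optimum $Z_1>z_0$, so $p_1<1$, and $Z_2=\ell_2v_2$. In both profiles $\ell_2\pi_2=z\kappa(z)$ with $z=\ell_2v_2$. This $z$ is strictly smaller at the optimum, so $\pi_2$ is strictly larger there.

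\emph{Case 2: $G$ contains a cycle $1,2,\dots,n$ with $n\geq3$.} Set $q_{12}=q$, $q_{23}=\delta$, and give probability $1$ to the links of the directed path $3\to\dots\to n\to1$. Let $s_1=s$. We choose $s$, $q$ and $\delta$ small, in this order. Let $A=1-2^{2-n}$ be the probability that one of $3,\dots,n$ is attacked, and let $u=s\oplus A\geq1/2$. Set $\ell_1=z_0/u$ and $\ell_2=4z_0$. Define
\[
\chi(t)=\tfrac12(1+ts)\,\kappa\big(2z_0(1+tu)\big).
\]
We have $2\chi'(0)\leq s+z_0\kappa'(2z_0)$, and we fix $s$ so that this is negative. For $3\leq j\leq n$ and any profile,
\[
Z_j\leq\ell_1(1-s)(A+\delta)+\ell_2q,
\]
while $\ell_1(1-s)A=z_0(1-s/u)<z_0$. We can therefore fix $q>0$ such that $\chi$ is strictly decreasing on $[0,q]$ and $Z_j<z_0$ for all small $\delta\geq0$.

Then $p_3=\dots=p_n=1$ at every optimum. The same holds at every equilibrium, since these agents have no loss. In all these profiles
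\[
\pi_n=A\oplus\delta X,\quad\mbox{where }X=\tfrac12p_2(1+qp_1s).
\]
Let $\delta=0$. Then $v_1=u$, $v_2=(1+qp_1u)/2$ and $Z_2=\ell_2v_2$, so $X=\chi(qp_1)$ both in equilibrium and at an optimum. In equilibrium $p_1=1$, while at an optimum $Z_1>z_0$ and $p_1<1$. So $X$ is strictly larger at every optimum than in equilibrium.

Investments are bounded uniformly in $\delta$. By continuity, limit points of optima and of equilibria as $\delta\to0$ are respectively optima and equilibria for $\delta=0$. The strict inequality for $X$ thus persists for small $\delta>0$, and then $\pi_n$ is strictly larger at the optimum.
\end{proof}

\subsection{Large sparse networks}

We now allow cycles. The \emph{ball} of radius $R$ around an agent is the subgraph induced by the agents within distance $R$ of her, together with its attack probabilities, contagion probabilities and responses.

\begin{theorem}\label{th:local}
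Consider two networks, possibly identical, in which agent $o$ has the same ball $B$ of radius $R$. Assume that $B$ is a tree, that the responses in $B$ are regular, and that $s_i\geq\sigma>0$ in $B$. Put $\varepsilon=(1-\sigma)^{R+1}$. If $p$ is cautious in the first network and $p^*$ is an equilibrium of the second, then
\[
\pi_o\leq\pi_o^*+2\varepsilon.
\]
If $p$ is an equilibrium too, then $|v_o-v_o^*|\leq4\varepsilon/\sqrt\sigma$.
\end{theorem}

\begin{proof}
We use the free and wired boundary conditions of percolation theory. Let $\partial B$ be the set of agents at distance exactly $R$ from $o$. For a given profile and $i\in B$, let $v_i^-$ be the vulnerability computed in $B$ alone. Let $v_i^+$ be the same quantity when all agents of $\partial B$ are surely attacked. A path that exposes $i$ either stays in $B$ or has a final segment in $B$ that starts in $\partial B$. Hence $v_i^-\leq v_i\leq v_i^+$.

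Next, condition on the open links and the susceptible agents. The additional attacks can matter to $o$ only if some path from $\partial B$ to $o$ is able to transmit. Fix such a path. It has $R+1$ agents, and $o$ is exposed anyway if one of them is attacked. Therefore $v_o^+-v_o^-\leq\varepsilon$.

On the tree $B$, compare $p$ under the original attacks with $p^*$ under sure attacks on $\partial B$. By (\ref{eq:alt}), each $i\in B$ has either $p_i\leq p_i^*$ or
\[
p_iv_i^-\leq\pi_i\leq\pi_i^*\leq p_i^*v_i^{*+}.
\]
This is (\ref{eq:hyp}), so Theorem \ref{th:dom} gives
\[
p_ov_o^-\leq p_o^*v_o^{*+},\qquad p_o(v_o^-)^2\leq p_o^*(v_o^{*+})^2.
\]
The first inequality yields $\pi_o\leq\pi_o^*+2\varepsilon$.

If both profiles are equilibria, assume by symmetry that $v_o\geq v_o^*$. Regularity gives $p_o/p_o^*\geq v_o^*/v_o$, so the second inequality implies
\[
\frac{v_o-\varepsilon}{\sqrt{v_o}}\leq\frac{v_o^*+\varepsilon}{\sqrt{v_o^*}}.
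\]
Both vulnerabilities lie in $[\sigma,1]$. Hence $\sqrt{v_o}-\sqrt{v_o^*}\leq2\varepsilon/\sqrt\sigma$, and the claim follows.
\end{proof}

Let $T$ be a random locally finite rooted tree, and let $T_R$ be its ball of radius $R$. Random graphs $G_n$ on $n$ vertices \emph{converge locally} to $T$ if, for every $R$ and every finite rooted graph $H$, the fraction of vertices whose ball of radius $R$ is isomorphic to $H$ tends in probability to $\mathbb{P}(T_R\simeq H)$. Examples are $G(n,\lambda/n)$, and configuration models whose degree distribution converges together with its finite mean \cite{vdh}.

\begin{corollary}\label{cor:random}
Let $G_n$ converge locally to $T$. Assume that all responses are regular and that all $s_i\geq\sigma$ for a fixed $\sigma>0$. For each $n$, choose any two equilibria $p^*,p^{**}$ and any cautious profile $p$. Then, in probability,
\[
\frac1n\sum_i|v_i^*-v_i^{**}|\to0,\qquad
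\frac1n\sum_i(\pi_i-\pi_i^*)^+\to0.
\]
If $s_i$, $q_{ij}$ and $\rho_i$ do not depend on $i$, $j$ or $n$, then the empirical distribution of the $v_i^*$ converges weakly, in probability, to a deterministic law that does not depend on the equilibria chosen.
\end{corollary}

\begin{proof}
For fixed $R$, the fraction of agents whose ball is not a tree tends to $0$ in probability. Apply Theorem \ref{th:local} to the other agents and let $R\to\infty$. This proves the two limits.

In the homogeneous case, let $V(H)$ be the vulnerability of the root in the unique equilibrium on a finite rooted tree $H$. Put $\eta_R=4(1-\sigma)^{R+1}/\sqrt\sigma$. By Theorem \ref{th:local}, $|V(T_R)-V(T_{R'})|\leq\eta_R$ for $R'\geq R$, so $V(T_R)$ has a limit $V(T)$. By the same theorem, $|v_i^*-V(H)|\leq\eta_R$ whenever the ball of radius $R$ around $i$ is the tree $H$. For a $1$-Lipschitz function $\psi$ on $[0,1]$, local convergence now gives
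\[
\Big|\frac1n\sum_i\psi(v_i^*)-\mathbb{E}\,\psi(V(T))\Big|\leq2\eta_R+o_{\mathbb P}(1).
\]
We let $R\to\infty$ to conclude.
\end{proof}

\subsection{Cycles and the coordination problem}

Convexity of the technology does not give uniqueness, even on a single edge. Take $f(x)=\max(1-x,1/2)$, $s_1=s_2=1/2$, $q_{12}=q_{21}=1$ and $\ell_1=\ell_2=3/2$. Then $\ell_iv_i$ equals $9/8$ if the other agent has $p_j=1$, and $15/16$ if she has $p_j=1/2$. So $(1,1/2)$ and $(1/2,1)$ are both equilibria. Our last result shows that on general graphs, strengthening log-convexity cannot help.

\begin{theorem}\label{th:multi}
Let $f$ be any non-constant log-convex technology and let $K>1$. There is a network in which all agents use $f$ and which has two equilibria, such that the vulnerability of every agent with a positive loss differs between them by a factor of at least $K$.
\end{theorem}

\begin{proof}
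Since $f$ is not constant, $\alpha:=\kappa(z_2)<1$ for some $z_2>0$. Since $\varphi(z)\leq z$, we have $\beta:=\kappa(z_1)>\alpha$ for some $z_1>0$. Choose $\delta>0$ with $8\delta\leq\min(z_1/z_2,1/K)$, then $k$ with $2(\alpha/\beta)^k\leq\delta$. Let $N=\lceil\delta^{-2}\beta^{-k}\rceil$.

A \emph{module} consists of an entry, an exit and $N$ disjoint directed chains of $k$ agents. The entry has a link to every chain agent, and the last agent of each chain has a link to the exit. These links and the links along the chains have probability $1$. Take two modules, and link the exit of each to the entry of the other with probability $\delta$. All reverse links have probability $0$.

Entries and exits have no loss, so they do not invest. Chain agents have loss $\ell=2z_2/\delta$. The first agent of each chain, its \emph{head}, is attacked with probability $\delta^2$. The attack probabilities of all other agents add up to $\delta^2$.

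Consider the profiles in which $p_i\in[\beta,1]$ on the chains of module $1$, $p_i\in[\kappa(\ell),\alpha]$ on the chains of module $2$, and $p_i=1$ at entries and exits. Let $E_j$ be the event that some chain of module $j$ is entirely susceptible and has its head attacked. For such a profile,
\begin{align*}
\mathbb{P}(E_1)&\geq1-(1-\delta^2\beta^k)^N\geq1/2,\\
\mathbb{P}(E_2)&\leq N\delta^2\alpha^k\leq\delta.
\end{align*}

A chain agent $i$ of module $2$ is exposed if $E_1$ occurs and the link into module $2$ is open. So $v_i\geq\delta/2$ and $\ell v_i\geq z_2$, and her response lies in $[\kappa(\ell),\alpha]$.

Now let $i$ be a chain agent of module $1$. Outside an event of probability at most $2\delta^2$, only heads are attacked and her own head is not. She can then be exposed only if the link into module $1$ is open and, in addition, $E_2$ occurs or the link into module $2$ is open. So $v_i\leq4\delta^2$ and $\ell v_i\leq z_1$, and her response lies in $[\beta,1]$.

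The best-response map thus sends this box of profiles into itself, and Brouwer's theorem gives an equilibrium in it. Exchanging the modules gives a second one. The vulnerabilities of each chain agent in the two equilibria differ by a factor of at least $1/(8\delta)\geq K$.
\end{proof}

\section{Conclusion}

Log-convexity entered the analysis of \cite{lel} as a bound on what a single agent spends. We have shown that, when protection is all-or-nothing, it also governs how agents interact. On forests it rules out coordination problems and ensures that targeted interventions raise nobody's risk. For a common smooth technology, no other graph with an edge and no other technology gives both guarantees for all parameter values. With attack probabilities bounded below, uniqueness and the comparison of risks hold asymptotically on locally tree-like graphs.

Three questions remain open. We have not shown that log-convexity is necessary for uniqueness alone, and the exact condition for that weaker property on trees is not known to us. The bound of Theorem \ref{th:local} degenerates as $\sigma\to0$, so it says nothing about a single attack on a large graph. Finally, we have not treated the weak protection of \cite{lel}, where each contact has its own chance of defeating the protection. An agent's exposure is then no longer described by one number, and a domination principle would have to take a different form.

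\end{document}
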